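\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\eDR}{\epsilon_{\mathrm{DR}}}
\newcommand{\GDR}{G_{\mathrm{DR}}}
\newcommand{\re}{\operatorname{Re}}

\title{A Short Convergence Proof for\\ Doubly Robust Off-Policy Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-timescale actor-critic algorithms are difficult to analyze because the critics follow targets that move with the actor. Xu, Yang, Wang and Liang (2021) introduced such an algorithm, DR-Off-PAC. They stated that $T$ iterations with batch size $N$ bring the policy gradient down to $O(T^{-1/2}+N^{-1/2})$, up to products of approximation errors. We give a short proof of this bound, based on one deterministic contraction lemma for all three critics and one pathwise estimate. It covers the original algorithm whenever $N\ge C_0\log T$, which includes the parameter choice behind the original sample complexity. It covers all $T$ and $N$ if two more critic parameters are projected. Some proviso is unavoidable: a separate counterexample shows that the unrestricted statement is false. We also give short proofs of the bias identity and the global optimality bound, for which no proviso is needed.
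\end{abstract}

\section{Introduction}
In off-policy reinforcement learning, a policy is improved with data drawn from a distribution other than its own. The algorithm DR-Off-PAC of Xu et al.~\cite{xu} corrects this mismatch with three linear critics. They estimate the value function, the density ratio, and the derivatives of both. Actor and critics take one step each per iteration, with constant stepsizes. The main result \cite[Theorem~2]{xu} says that the limiting error is {\bf doubly robust}: it involves only products of the critics' approximation errors.

The proof in \cite{xu} treats each critic separately, through seven supporting lemmas, and then solves a coupled recursion for conditional second moments. Yet the critics share one algebraic form, and the claimed rate does not require any cancellation of noise between iterations.

{\em Our first aim is a proof that treats the critics together and works on a single sample path.}

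There is also a gap to repair. Lemmas~1--3 of \cite{xu} use an inequality $e^\top Me\le-\lambda|e|^2$ for the mean update matrix $M$ of each critic. These matrices have a zero diagonal block, so the inequality cannot hold. The critics are stable for a fixed policy, but they can be unstable when the policy changes quickly.

{\em Our second aim is to recover the convergence bound without this inequality.}

\subsection{Main Contributions}
{\bf A Short Proof:} We construct one measure of critic error that contracts when the policy is frozen (Lemma~\ref{lem:contract}). Sampling noise and actor movement enter as additive perturbations, and the triangle inequality finishes the argument. Randomness is used only to bound the deviation of a batch average from its mean. The proof occupies Appendices~\ref{app:bias}--\ref{app:local} and uses no lemma of \cite{xu}. It accounts for the projections in the algorithm, and it needs neither a lower bound on the density ratio nor a relation among the critic stepsizes.

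{\bf The Range of Validity:} For the unmodified algorithm, Theorem~\ref{thm:local} requires $N\ge C_0\log T$, whereas \cite{xu} states no relation between $N$ and $T$. Proposition~\ref{prop:counter} shows that the bound is false without such a relation. This counterexample plays no part in the convergence proof.

\subsection{Related Work}
The closest work is \cite{xu}, from which we take the algorithm, the statements, and the plan of bounding actor and critic errors by each other. Olshevsky and Gharesifard \cite{og} organize this plan as a small-gain argument for on-policy actor-critic, and our last step is a linear, pathwise instance of their method. Shen and Chen \cite{sc} and Huang et al.~\cite{huang} analyze general coupled stochastic approximation, with better sample complexity than that of \cite{xu}. These three analyses assume strongly monotone critics, so they do not apply directly to DR-Off-PAC.

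In another line of work, primal-dual gradient dynamics are shown to converge exponentially without strong monotonicity \cite{ql,dh}. The cross term in our Lyapunov function is the device of Qu and Li \cite{ql}. Freezing a slowly varying parameter is classical in control \cite{desoer}.

Our bias calculation differentiates the doubly robust evaluation identity of Tang et al.~\cite{tang}. Obtaining gradient estimators by differentiation is an idea of \cite{hj}, also used in \cite{xu}. The global bound combines the gradient domination inequality of Ding et al.~\cite[Lemma~4.7]{ding} with a recent observation from \cite[Theorem~3.5 and Corollary~3.6]{beyond}. We reprove what we need from these works.

\section{Background and Problem Formulation}
Consider a Markov decision process with general state and action spaces, transition kernel $\mathsf P$, reward $r(s,a,s')$, initial distribution $\mu_0$ and discount factor $\gamma\in(0,1)$. Policies have densities $\pi_w(a|s)$, $w\in\R^d$, with score $\sigma_w=\nabla_w\log\pi_w$. Let $P_w$ be the transition operator on state-action pairs, let $\mu_w=\mu_0\otimes\pi_w$, and let $R(s,a)$ be the mean reward. The value function, visitation distribution and objective are
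\begin{equation}\label{eq:resolvent}
Q_w=(I-\gamma P_w)^{-1}R,\qquad \nu_w=(1-\gamma)\mu_w(I-\gamma P_w)^{-1},\qquad J(w)=(1-\gamma)\mu_wQ_w=\nu_wR.
\end{equation}
The data distribution $\D$ dominates every $\nu_w$, and $\rho_w=d\nu_w/d\D$ is the density ratio.

A {\em sample at $w$} consists of $(s,a)\sim\D$, $s'\sim\mathsf P(\cdot|s,a)$, an independent $s_0\sim\mu_0$, and a state $\tilde s$ that equals $s'$ with probability $\gamma$ and $s_0$ otherwise. Actions $a',a_0,\tilde a$ are drawn from $\pi_w$ at $s',s_0,\tilde s$. We write $f,f',f_0,\tilde f$ for the values of a function $f$ at these four state-action pairs, and we abbreviate $\sigma_w$ to $\sigma$. The Euclidean norm and its operator norm are both written $|\cdot|$.

\section{DR-Off-PAC: Estimator and Algorithm}
This section recalls the algorithm of \cite{xu}, with evident misprints corrected.

\subsection{Doubly Robust Policy Gradient Estimator}
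Given bounded estimates $\hat Q,\hat\rho,\hat d_q,\hat d_\rho$ of $Q_w,\rho_w,\nabla Q_w,\nabla\rho_w$, the gradient estimator is
\begin{equation}\label{eq:G}
\GDR=(1-\gamma)(\hat Q_0\sigma_0+\hat d_{q,0})+\hat d_\rho\,(r+\gamma\hat Q'-\hat Q)+\hat\rho\,(\gamma\hat Q'\sigma'+\gamma\hat d_q'-\hat d_q).
\end{equation}
Let $\varepsilon_q,\varepsilon_\rho,\varepsilon_{d_q},\varepsilon_{d_\rho}$ be the four errors, each defined as the true function minus its estimate.

\begin{theorem}[Bias]\label{thm:bias}
Under Assumptions~\ref{as:bounded} and~\ref{as:policy} below,
\[
\E[\GDR]-\nabla J(w)=\E\big[\varepsilon_{d_\rho}(\gamma\varepsilon_q'-\varepsilon_q)+\varepsilon_\rho(\gamma\varepsilon_q'\sigma'+\gamma\varepsilon_{d_q}'-\varepsilon_{d_q})\big].
\]
\end{theorem}
This is \cite[Theorem~1]{xu}, whose last term is printed with $\varepsilon_\rho$ in place of $\varepsilon_{d_\rho}$.

\subsection{Estimation of Nuisance Functions}
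The critics use features $\phi(s,a)\in\R^{d_1}$, $\varphi(s,a)\in\R^{d_2\times d}$ and $x(s,a)\in\R^{d_3\times d}$, and set
\[
\hat Q=\phi^\top\theta_q,\qquad\hat\rho=\phi^\top\theta_\rho,\qquad\hat d_q=x^\top\theta_{d_q},\qquad\hat d_\rho=\hat\rho\,\varphi^\top\theta_\psi.
\]
Together with auxiliary variables $\eta,u,v$, their parameters form a vector $z$. The one-sample increments are as follows.
\[
\begin{array}{lll}
\text{\bf Critic I}\ (\text{stepsize }\beta_1)&\theta_q:&(1-\gamma)\phi_0+\hat\rho\,(\gamma\phi'-\phi)-\hat Q\phi\\
&\eta:&\hat\rho-1-\eta\\
&\theta_\rho:&-(r+\gamma\hat Q'-\hat Q+\eta)\phi\\[4pt]
\text{\bf Critic II}\ (\text{stepsize }\beta_3)&u:&x\,(\gamma\hat Q'\sigma'+\gamma\hat d_q'-\hat d_q)-u\\
&\theta_{d_q}:&(x-\gamma x')x^\top u\\[4pt]
\text{\bf Critic III}\ (\text{stepsize }\beta_2)&v:&\tilde\varphi\,\big(\tilde\sigma+(\varphi-\tilde\varphi)^\top\theta_\psi\big)-v\\
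&\theta_\psi:&(\tilde\varphi-\varphi)\tilde\varphi^\top v
\end{array}
\]

{\bf DR-Off-PAC Algorithm.} Iteration $t$ draws $N$ independent samples at $w_t$. Each critic adds its stepsize times the batch average of its increment at $z_t$. Then $\theta_q$ and $\theta_\rho$ are projected onto centered balls of radii $R_q$ and $R_\rho$, which gives $z_{t+1}$. The actor sets $w_{t+1}=w_t+\alpha G_t$, where $G_t$ is the batch average of \eqref{eq:G} at $(w_t,z_t)$. The output is $w_{\hat T}$, with $\hat T$ uniform on $\{0,\dots,T-1\}$.

In the {\em fully projected} variant, $\theta_{d_q}$ and $\theta_\psi$ are projected onto balls too. We call $z$ {\em feasible} if its projected components lie in their balls. The initial point $(w_0,z_0)$ is fixed, with $z_0$ feasible.

{\bf Approximation Errors.} Let $z_w^*$ be the point where all mean increments at $w$ vanish (see Lemma~\ref{lem:fixed}). Evaluate the four errors at $z_w^*$, and define, as in \cite{xu},
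\[
\epsilon_j=\sup_w\|\varepsilon_j\|_{L^2}\quad(j=\rho,d_\rho),\qquad
\epsilon_j=\sup_w\max\{\|\varepsilon_j\|_{L^2},\|\varepsilon_j'\|_{L^2}\}\quad(j=q,d_q).
\]
The norms are taken over a sample at $w$. We put $\eDR=\epsilon_\rho\epsilon_{d_q}+\epsilon_{d_\rho}\epsilon_q+\epsilon_\rho\epsilon_q$.

\section{Convergence Analysis of DR-Off-PAC}
\subsection{Local Convergence}
\begin{assumption}\label{as:bounded}
The reward and the features $\phi,\varphi,x$ are bounded.
\end{assumption}
\begin{assumption}\label{as:policy}
Uniformly in $(s,a)$, the score $\sigma_w(s,a)$ is bounded and Lipschitz in $w$, and $\pi_w(\cdot|s)$ is Lipschitz in $w$ in total variation.
\end{assumption}
\begin{assumption}\label{as:rank}
The matrices $A_w=\E[(\phi-\gamma\phi')\phi^\top]$, $B_w=\E[(\varphi-\tilde\varphi)\tilde\varphi^\top]$ and $H_w=\E[(\gamma x'-x)x^\top]$ have inverses that are bounded uniformly in $w$.
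\end{assumption}
\begin{assumption}\label{as:radii}
Each projection ball contains the corresponding component of every $z_w^*$, and $R_q>\sup_w|\theta^*_{q,w}|$.
\end{assumption}
The first three are Assumptions~2--4 of \cite{xu}, with the reward bound and the uniformity in $w$ used in its proofs made explicit. The radii are left unspecified in \cite{xu}. By Lemma~\ref{lem:fixed}, all sufficiently large radii satisfy Assumption~\ref{as:radii}.

Positive constants $c,C$ may change from line to line. They may depend on $\gamma$, the dimensions, the bounds and radii in the assumptions, the initial point, and the critic stepsizes once these are fixed. They do not depend on $w$, $\alpha$, $T$, $N$ or the approximation errors.

\begin{theorem}[Local convergence]\label{thm:local}
Suppose Assumptions~\ref{as:bounded}--\ref{as:radii} hold, and fix any sufficiently small $\beta_1,\beta_2,\beta_3>0$. There are constants $\alpha_0,C_0,C>0$ such that, for $0<\alpha\le\alpha_0$,
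\begin{equation}\label{eq:main}
\E|\nabla J(w_{\hat T})|\le C\Big(\frac1{\sqrt{\alpha T}}+\frac1{\sqrt N}+\epsilon_\rho\epsilon_{d_q}+\epsilon_{d_\rho}\epsilon_q+\epsilon_\rho\epsilon_q\Big)
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] for the original algorithm, whenever $N\ge C_0\log T$;
\item[(b)] for the fully projected variant, for all $T,N\ge1$.
\end{enumerate}
\end{theorem}
All four stepsizes can thus be constant. The choice $T=N=\Theta(\epsilon^{-2})$ made in \cite{xu} satisfies (a) for small $\epsilon$. Hence the original algorithm reaches accuracy $\epsilon+O(\eDR)$ with $O(\epsilon^{-4})$ samples, exactly as claimed there. What fails is the limit $T\to\infty$ with $N$ fixed.

\begin{proposition}\label{prop:counter}
There is an instance with $\eDR=0$ that satisfies Assumptions~\ref{as:bounded}--\ref{as:rank}, as well as Assumptions~1--4 of \cite{xu}, and has the following property. For all $N$ above an absolute constant, all stepsizes in $(0,1]$, all positive radii and every initial point, the original algorithm satisfies
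\[
\lim_{T\to\infty}\E|\nabla J(w_{\hat T})|=\frac1{8\pi}.
\]
\end{proposition}
The limit does not decrease with $N$, so \eqref{eq:main} cannot hold for the original algorithm for all $T$ and $N$.

\subsection{Global Convergence}
\begin{assumption}\label{as:fisher}
There is $\lambda_F>0$ such that $F(w)=\E_{\nu_w}[\sigma_w\sigma_w^\top]\succeq\lambda_FI$ for all $w\in\R^d$.
\end{assumption}
Let $\pi^*$ be an optimal policy with visitation distribution $\nu^*$, and let $V_w(s)=\E_{a\sim\pi_w(\cdot|s)}Q_w(s,a)$. The compatible approximation error of \cite{xu} is
\[
\epsilon_{\rm compat}=\sup_w\big\|Q_w-V_w-(1-\gamma)\sigma_w^\top F(w)^{-1}\nabla J(w)\big\|_{L^2(\nu^*)}.
\]
\begin{theorem}[Global bound]\label{thm:global}
Under Assumptions~\ref{as:bounded}, \ref{as:policy} and~\ref{as:fisher}, every $w\in\R^d$ satisfies $J(\pi^*)-J(w)\le\epsilon_{\rm compat}$. In particular, for all $T$ and $N$,
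\[
J(\pi^*)-J(w_{\hat T})\le\frac{\epsilon_{\rm compat}}{1-\gamma}+C\Big(\frac1{\sqrt T}+\frac1{\sqrt N}+\eDR\Big).
\]
\end{theorem}
The display is \cite[Theorem~3]{xu}, whose proof also uses Assumption~\ref{as:policy}. The stronger first assertion is the observation of \cite{beyond}: hypotheses of this kind, imposed on all of $\R^d$, already constrain every policy in the class. The guarantee that depends on the algorithm is therefore Theorem~\ref{thm:local}.

\section{Conclusion}
The convergence bound for DR-Off-PAC follows from a contraction at fixed policy and a pathwise perturbation argument, provided that the critics stay bounded. A logarithmic batch size ensures this with high probability, and projection ensures it always. We have shown that the original algorithm needs some relation between $N$ and $T$. We have not shown that the order $\log T$ is optimal.

\appendix
\bigskip
\noindent{\Large\bf Supplementary Materials}

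\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
{\bf Smoothness.} Since $\nabla\pi_w=\pi_w\sigma_w$, Assumption~\ref{as:policy} gives, uniformly in $s$,
\[
\int|\nabla\pi_w|\,da\le C,\qquad\int|\nabla\pi_w-\nabla\pi_{\bar w}|\,da\le C|w-\bar w|.
\]
So $P_w$, as an operator on bounded functions, and $\mu_w$, in total variation, have bounded Lipschitz derivatives in $w$. This property passes to products of bounded maps and to uniformly bounded inverses, and $\|(I-\gamma P_w)^{-1}\|\le(1-\gamma)^{-1}$. By \eqref{eq:resolvent}, it holds for $Q_w$ in the supremum norm, for $\rho_w$ in $L^1(\D)$, and for $J$. In particular, $J$ and $\nabla J$ are bounded, and $\nabla J$ has a Lipschitz constant $L_J>0$.

{\bf The identity.} For a bounded function $q$, \eqref{eq:resolvent} gives
\[
R+\gamma P_{\bar w}q-q=(I-\gamma P_{\bar w})(Q_{\bar w}-q),\qquad
(1-\gamma)\mu_{\bar w}q-J(\bar w)=-\nu_{\bar w}(I-\gamma P_{\bar w})(Q_{\bar w}-q).
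\]
Hence, for every bounded function $p$,
\[
(1-\gamma)\mu_{\bar w}q+\E_\D[p\,(R+\gamma P_{\bar w}q-q)]-J(\bar w)=\E_\D[(\rho_{\bar w}-p)(\gamma P_{\bar w}-I)(Q_{\bar w}-q)].
\]
Substitute $q=\hat Q+\hat d_q^\top(\bar w-w)$ and $p=\hat\rho+\hat d_\rho^\top(\bar w-w)$, and differentiate in $\bar w$ at $w$. We have $(\nabla P_w)f=P_w(f\sigma_w)$ and $(\nabla\mu_w)f=\mu_w(f\sigma_w)$. By the product rule, the two sides become the two sides of Theorem~\ref{thm:bias}. \qed

\section{Supporting Lemmas for Theorem~\ref{thm:local}}\label{app:lemmas}
Split the variables of the three critics into two blocks, as $(\theta_q,\eta\,;\theta_\rho)$, $(u\,;\theta_{d_q})$ and $(v\,;\theta_\psi)$. The mean increment of each critic is affine in its own variables, with matrix
\[
M_w=\begin{pmatrix}-S&K_w\\-K_w^\top&0\end{pmatrix},\qquad\qquad
\begin{array}{c|ccc}
&\text{I}&\text{II}&\text{III}\\\hline
S&\operatorname{diag}(\E[\phi\phi^\top],1)&I&I\\[2pt]
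K_w&\begin{pmatrix}-A_w\\ \E[\phi]^\top\end{pmatrix}&H_w^\top&B_w^\top
\end{array}
\]
The only coupling between critics is a term in Critic II that is linear in $\theta_q$. Assumption~\ref{as:rank} and Cauchy--Schwarz give $c|\xi|^2\le|A_w\xi|^2\le C\,\E[(\phi^\top\xi)^2]$. So for every critic and every vector $e=(y,\xi)$,
\begin{equation}\label{eq:structure}
\langle e,M_we\rangle=-\langle y,Sy\rangle\le-c|y|^2,\qquad|K_w\xi|\ge c|\xi|.
\end{equation}
Each coefficient of a mean increment is the expectation of a fixed bounded function of the sample, possibly multiplied by a score. By Assumption~\ref{as:policy}, it is bounded and Lipschitz in $w$.

\begin{lemma}\label{lem:fixed}
The point $z_w^*$ exists, is unique, and is bounded and Lipschitz in $w$.
\end{lemma}
\begin{proof}
If $M_we=f$, then \eqref{eq:structure} and the first block row give $|y|^2\le C|e||f|$ and $|\xi|\le C(|f|+|y|)$. Thus $|e|^2\le C(|f|^2+|e||f|)$, and so $|M_w^{-1}|\le C$. The joint matrix of the three critics is block triangular, so its inverse is bounded as well. That inverse is Lipschitz in $w$ because $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$. Applying it to the constant term of the mean increment gives $-z_w^*$.
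\end{proof}

Let $\Phi_w(z)$ be the result of one critic update, projections included, with the batch averages replaced by their means at $w$. The next lemma holds for both versions of the algorithm.

\begin{lemma}\label{lem:contract}
Fix sufficiently small $\beta_1,\beta_2,\beta_3\in(0,1]$. There is a function $\Delta(w,z)$, Lipschitz on $\R^d\times Z$ for every bounded set $Z$, such that for all $w$ and all feasible $z$,
\[
c|z-z_w^*|\le\Delta(w,z)\le C|z-z_w^*|,\qquad\Delta(w,\Phi_w(z))\le(1-c)\Delta(w,z).
\]
\end{lemma}
\begin{proof}
{\em One critic.} Consider a critic with stepsize $\beta$. For Critic II, replace the input $\theta_q$ by $\theta^*_{q,w}$ for now. In this part, constants do not depend on $\beta$. Let $e=(y,\xi)$ and $e^+=(y^+,\xi^+)$ be the deviations from the fixed point before and after the update. Projection is nonexpansive, and it fixes both the fixed point and the current point. Therefore
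\begin{equation}\label{eq:energy}
|e^+|^2\le|e+\beta M_we|^2\le|e|^2-c\beta|y|^2+C\beta^2|e|^2,\qquad|\xi^+-\xi|\le C\beta|y|.
\end{equation}
We also have
\begin{equation}\label{eq:y}
|y^+-y-\beta K_w\xi|\le C\beta|y|.
\end{equation}
This is immediate unless the projection of $\theta_q$ is active. The step in $\theta_q$ depends only on the bounded variables $\theta_q,\theta_\rho$, so it has length at most $C\beta$. An active projection thus requires $|\theta_q|\ge R_q-C\beta$. For small $\beta$, Assumption~\ref{as:radii} then forces $|y|\ge c$. The projection moves the point by at most $C\beta\le(C/c)\beta|y|$, which proves \eqref{eq:y}.

By \eqref{eq:structure}--\eqref{eq:y} and Young's inequality,
\begin{align*}
\langle y^+,K_w\xi^+\rangle-\langle y,K_w\xi\rangle
&=\langle y^+-y,K_w\xi\rangle+\langle y^+,K_w(\xi^+-\xi)\rangle\\
&\ge\beta|K_w\xi|^2-C\beta|y||e|\ \ge\ c\beta|e|^2-C\beta|y|^2.
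\end{align*}
Define $\|e\|_w^2=|e|^2-\kappa\langle y,K_w\xi\rangle$. Subtracting $\kappa$ times the last display from \eqref{eq:energy} gives
\[
\|e^+\|_w^2\le\|e\|_w^2-\beta(c-C\kappa)|y|^2-\beta(c\kappa-C\beta)|e|^2.
\]
Choose $\kappa>0$ so small that $C\kappa\le c$ and $\frac12|e|^2\le\|e\|_w^2\le2|e|^2$. For all sufficiently small $\beta$, we obtain $\|e^+\|_w\le(1-c\beta)\|e\|_w$.

{\em Three critics.} Denote the three deviations by $e_{\rm I},e_{\rm II},e_{\rm III}$, each measured in its own norm. Restoring the true input $\theta_q$ adds at most $C\|e_{\rm I}\|_w$ to $\|e_{\rm II}^+\|_w$. Hence
\[
\Delta(w,z)=\Lambda\|e_{\rm I}\|_w+\|e_{\rm II}\|_w+\|e_{\rm III}\|_w
\]
contracts once $\Lambda c\beta_1\ge2C$. Finally, $K_w$ is Lipschitz, so $\big|\|e\|_w-\|e\|_{\bar w}\big|\le C|w-\bar w||e|$. Together with Lemma~\ref{lem:fixed}, this gives the Lipschitz property of $\Delta$.
\end{proof}

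\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
The estimator \eqref{eq:G} and the critic increments are polynomials in $z$ of degree at most three, with uniformly bounded random coefficients. Let $\delta_t$ be the largest absolute difference between the batch average of a coefficient at iteration $t$ and its mean at $w_t$. Given the past, the batch is i.i.d. The variance formula and Hoeffding's inequality therefore give
\begin{equation}\label{eq:noise}
\E[\delta_t^2]\le C/N,\qquad\mathbb P(\delta_t>h)\le Ce^{-cNh^2}\quad(h>0).
\end{equation}
Write $g_t=\nabla J(w_t)$ and $\Delta_t=\Delta(w_t,z_t)$, and assume $\alpha\le\min\{1,1/L_J\}$.

{\bf One iteration.} Suppose that $\Delta_t\le D$, for a constant $D$ chosen below. Then $z_t$, $z_{t+1}$ and $\Phi_{w_t}(z_t)$ lie in a fixed ball, and $|G_t|\le C$. Moreover,
\begin{align}
|G_t-g_t|&\le C(\delta_t+\Delta_t+\eDR),\label{eq:grad}\\
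\Delta_{t+1}&\le(1-c)\Delta_t+C(\delta_t+\alpha|G_t|).\label{eq:track}
\end{align}
For \eqref{eq:grad}, replacing the batch by its mean costs $C\delta_t$, and then replacing $z_t$ by $z^*_{w_t}$ costs $C\Delta_t$. The remaining bias is at most $C\eDR$, by Theorem~\ref{thm:bias} and Cauchy--Schwarz. For \eqref{eq:track}, apply Lemma~\ref{lem:contract} with $|z_{t+1}-\Phi_{w_t}(z_t)|\le C\delta_t$ and $|w_{t+1}-w_t|=\alpha|G_t|$.

{\bf Boundedness.} In case (a), take $D=\Delta_0+1$. If $\Delta_t\le D$ and $\delta_t\le h$, then \eqref{eq:track} gives
\[
\Delta_{t+1}\le(1-c)D+C(h+\alpha)\le D,
\]
provided that $h$ and $\alpha_0$ are small constants. By induction and \eqref{eq:noise}, the event $\mathcal E=\{\Delta_t\le D\text{ for all }t<T\}$ fails with probability at most $CTe^{-cN}$. This is at most $C/\sqrt N$ when $N\ge C_0\log T$ and $C_0$ is large.

In case (b), each update of $\eta$, $u$ or $v$ is a convex combination of its old value and a bounded quantity. The other variables are projected. So $z_t$ is bounded, and $\mathcal E$ always holds for a suitable constant $D$.

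{\bf Closing the loop.} Fix a sample path in $\mathcal E$. For a sequence $X$, let $[X]=(\frac1T\sum_{t<T}|X_t|^2)^{1/2}$, which is a norm. Smoothness of $J$ gives
\[
J(w_{t+1})-J(w_t)\ge\alpha\langle g_t,G_t\rangle-\tfrac\alpha2|G_t|^2=\tfrac\alpha2\big(|g_t|^2-|G_t-g_t|^2\big).
\]
Summing over $t$ and using that $J$ is bounded, we get
\begin{equation}\label{eq:actor}
[g]\le C(\alpha T)^{-1/2}+[G-g],\qquad\text{and hence}\qquad\alpha[G]\le CT^{-1/2}+2\alpha[G-g].
\end{equation}
The triangle inequality applied to \eqref{eq:track} gives $[\Delta]\le\Delta_0T^{-1/2}+(1-c)[\Delta]+C([\delta]+\alpha[G])$. Solve this for $[\Delta]$, substitute into \eqref{eq:grad}, and use \eqref{eq:actor}:
\[
[G-g]\le C\big(T^{-1/2}+[\delta]+\eDR\big)+C\alpha[G-g].
\]
Decrease $\alpha_0$ so that $C\alpha_0\le\frac12$, and absorb the last term. By \eqref{eq:actor},
\[
[g]\le C\big((\alpha T)^{-1/2}+[\delta]+\eDR\big)\qquad\text{on }\mathcal E.
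\]
Off $\mathcal E$ we have $[g]\le C$. Since $\E|\nabla J(w_{\hat T})|\le\E\,[g]$, and $\E\,[\delta]\le C/\sqrt N$ by \eqref{eq:noise}, taking expectations proves \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:global}}
We follow \cite{ding,beyond}. Let $P^*$ be the transition operator of $\pi^*$. Then $J(w)=\nu^*(I-\gamma P^*)V_w$ and $R+\gamma P^*V_w=Q_w$. These give the performance difference identity \cite{kl}, and with it
\[
J(\pi^*)-J(w)=\nu^*(Q_w-V_w)\le\epsilon_{\rm compat}+C|\nabla J(w)|.
\]
Now run exact gradient {\em descent} on $J$ from $w$, with stepsize $1/L_J$. Its iterates $\bar w_j$ satisfy $J(\bar w_{j+1})\le J(\bar w_j)-|\nabla J(\bar w_j)|^2/(2L_J)$. As $J$ is bounded, $\nabla J(\bar w_j)\to0$. Therefore
\[
J(\pi^*)-J(w)\le J(\pi^*)-J(\bar w_j)\le\epsilon_{\rm compat}+C|\nabla J(\bar w_j)|,
\]
and letting $j\to\infty$ completes the proof. \qed

\section{Proof of Proposition~\ref{prop:counter}}
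In the instance below, rare batches eventually make Critic II large. A large critic randomizes the policy, and a randomized policy makes the critic grow further. In this section, constants may also depend on $N$ and $\alpha$.

{\bf The instance.} Identify $\R^4$ with the quaternions. When a quaternion is used as a $4\times4$ matrix, it acts by left multiplication, so transposition is conjugation. The states are the points of the unit sphere $\mathbb S^3$ and three further states. Transitions ignore the action:
\[
\mathbb S^3\to\mathsf s_1\to\mathsf s_2\to\mathsf s_3\to\mathsf s_3.
\]
Let $\gamma=\frac12$, let $\mu_0$ be uniform on $\mathbb S^3$, and let the actions be $\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k$. For $w\in\R^4$, put $\omega=\re w$ and
\[
\pi_w(a|s)=\tfrac18\big(1+\langle a,m(\omega)\rangle\big),\qquad m(\omega)=\tfrac12(\cos\omega,\sin\omega,\cos2\omega,\sin2\omega).
\]
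Then $\pi_w\ge\frac1{16}$, the mean action is $m/4$, and $|m|^2=\frac12$. Over one period, $m$ averages to $0$ and $mm^\top$ averages to $I/8$.

Under $\D$, actions are uniform and the mass on $\mathbb S^3$ is spread uniformly. The table gives the masses and features, where $\tau>0$ is a small absolute constant. Its last row follows from the row for $x$.
\[
\begin{array}{c|cccc}
&s\in\mathbb S^3&\mathsf s_1&\mathsf s_2&\mathsf s_3\\\hline
\text{mass under }\D&1/36&33/36&1/36&1/36\\
\phi&\re a&0&1&-1\\
\varphi&I&0&0&0\\
x/\tau&s&1&4(1+a)&0\\
\text{mean of }(\gamma x'-x)x^\top/\tau^2&-1&1+m/2&-32&0
\end{array}
\]
Since $\phi'$ does not depend on $a'$, we may take $r=\phi-\gamma\phi'$. Then $Q_w=\phi$ and $J(w)=\frac1{16}\cos\omega$. Direct calculation gives
\[
\E[\phi]=0,\qquad A_w=\tfrac1{16},\qquad B_w=-\tfrac{35}{72}I,\qquad H_w=\tfrac{11}{24}\tau^2m(\omega).
\]
Thus Assumptions~\ref{as:bounded}--\ref{as:rank} hold. Also, $\rho_w$ is bounded away from zero and $\nabla\log\nu_w=\sigma_w$ is bounded, as \cite{xu} requires.

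The mean increment of $\theta_\rho$ is $(\theta_q-1)A_w$, so $\theta^*_{q,w}=1$. The score has mean zero, so $\E[x\phi'\sigma']=0$ and $\theta^*_{d_q,w}=0$. Hence $\epsilon_q=\epsilon_{d_q}=0$, and $\eDR=0$.

Write $\theta_t=\theta_{d_q,t}$ and $\beta=\beta_3$. Let $k_t$ and $b_t$ be the batch averages of $(\gamma x'-x)x^\top$ and $\gamma x\hat Q'\sigma'$. Critic II reads
\[
\theta_{t+1}=\theta_t-\beta k_tu_t,\qquad u_{t+1}=(1-\beta)u_t+\beta(\bar k_t\theta_t+b_t),
\]
with $|k_t|\le64\tau^2\le\frac12$ and $|b_t|\le C$. It follows that $|u_{t+1}|-|\theta_{t+1}|\le(1-\frac\beta2)(|u_t|-|\theta_t|)+C\beta$. So, on every sample path and for all $t$,
\begin{equation}\label{eq:cone}
|u_t|\le|\theta_t|+C,\qquad|\theta_{t+1}-\theta_t|\le\tfrac12|\theta_t|+C.
\end{equation}

{\bf Step 1: a large critic randomizes the policy.} For $t\ge1$, let $\G_t$ be generated by the batches before iteration $t-1$ and by the components $(s,a,s',a',a_0)$ of the samples in batch $t-1$. Then $\theta_t$ and $u_t$ are $\G_t$-measurable, while the initial states $s_{0,i}$ of batch $t-1$ are independent of $\G_t$. By \eqref{eq:G}, $\omega_t=\re w_t$ is a $\G_t$-measurable quantity plus
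\[
\frac{\alpha\tau}{2N}\sum_{i=1}^N\langle s_{0,i},\theta_{t-1}\rangle.
\]
Conditionally on $\G_t$, this is $|\theta_{t-1}|$ times a random variable with a fixed density.

Let $o(1)$ denote a quantity that tends to zero as $|\theta_t|\to\infty$, uniformly in $t$ and in the history. By \eqref{eq:cone} and the Riemann--Lebesgue lemma, $\E[e^{in\omega_t}\mid\G_t]=o(1)$ for each integer $n\ne0$. Approximation by trigonometric polynomials gives, for each continuous $2\pi$-periodic $f$,
\begin{equation}\label{eq:uniform}
\E[f(\omega_t)\mid\G_t]=\frac1{2\pi}\int_0^{2\pi}f(\omega)\,d\omega+o(1).
\end{equation}

{\bf Step 2: a large critic tends to grow.} We use a logarithmic drift argument in the manner of Lamperti \cite{lamperti}. Given all earlier batches, the vector $k_t\in\R^4$ has mean $\frac{11}{24}\tau^2m(\omega_t)$ and covariance of norm at most $(64\tau^2)^2/N$. By \eqref{eq:uniform}, $\E[k_t\mid\G_t]=o(1)$. Furthermore, if $N$ exceeds an absolute constant and $|\theta_t|$ is large, then the second moment matrix of $k_t$ given $\G_t$ has all four eigenvalues in $[0.9\lambda,1.1\lambda]$, where $\lambda=(\frac{11}{24}\tau^2)^2/8$.

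Put $h_t=\beta k_tu_t\theta_t^{-1}$, so that $\theta_{t+1}=(1-h_t)\theta_t$. Right multiplication by a quaternion is a multiple of an isometry, so
\[
\E[(\re h_t)^2\mid\G_t]\le\tfrac13\,\E[|h_t|^2\mid\G_t].
\]
For large $|\theta_t|$, \eqref{eq:cone} gives $|h_t|\le128\tau^2$. Fix $\tau$ so small that, for $|h|\le128\tau^2$, the remainder in
\[
\log|1-h|=-\re h+\tfrac12|h|^2-(\re h)^2+O(|h|^3)
\]
is at most $|h|^2/12$ in absolute value. Then
\[
\E\big[\log|\theta_{t+1}|-\log|\theta_t|\bigm|\G_t\big]\ge\tfrac1{12}\E[|h_t|^2\mid\G_t]-o(1)\ge c\,\frac{|u_t|^2}{|\theta_t|^2}-o(1).
\]
Also $|u_t|+|u_{t+1}|\ge\beta(|k_t||\theta_t|-C)$, so $\E[|u_t|^2+|u_{t+1}|^2\mid\G_t]\ge c|\theta_t|^2$ for large $|\theta_t|$. Consequently, above some fixed level, the process $j\mapsto\log|\theta_{t+2j}|$ has bounded increments and drift at least some $c_1>0$.

Stop this process when it falls below that level. By the Azuma--Hoeffding inequality, its martingale part stays above $-\ell-c_1j/2$ for all $j$, except with probability at most
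\[
\sum_{j\ge1}\exp\big(-c(\ell+c_1j/2)^2/j\big).
\]
This is less than $\frac12$ for large $\ell$. Hence there is a constant $L$ such that
\begin{equation}\label{eq:escape}
\mathbb P\big(|\theta_n|\to\infty\bigm|\G_t\big)\ge\tfrac12\qquad\text{whenever }|\theta_t|\ge L.
\end{equation}

{\bf Step 3: the critic can always become large.} Condition on the batches before iteration $t$, and suppose that $|\theta_t|<L$. Consider a modified law for the subsequent batches. In each batch, all samples have $s=\mathsf s_1$ and $a_0=1$. They share one action $a'$, which is set to $-1$ with probability $\frac12$ and is drawn uniformly otherwise. Over any fixed number of iterations, this law has bounded density with respect to the true law. Write $\tilde\E$ for its expectation.

Under the modified law, $\theta_q$ increases by $\beta_1/2$ per iteration until it reaches $R_q$, where it stays. Also $k_n=\tau^2(1+2a')$ has mean zero and $|k_n|\ge\tau^2$. Thus, for $n\ge t$,
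\[
\tilde\E|\theta_{n+1}|^2\ge\tilde\E|\theta_n|^2+\beta^2\tau^4\,\tilde\E|u_n|^2.
\]
Once $\theta_q=R_q$, the part of $u_{n+1}$ that depends on $a'$ is $\beta\big(2\tau^2\,\overline{a'}\,\theta_n+\frac12\tau R_q\sigma_{w_n}(a')\big)$. The score is a real quaternion, so the imaginary part of this expression has conditional variance at least $c|\theta_n|^2$. When $|\theta_n|$ is small, the real part has conditional variance at least $c$. Indeed, the variance of the score is continuous and periodic in $\omega$, and it is positive because $dm/d\omega\ne0$.

So $\tilde\E|u_n|^2\ge c$ after a bounded number of iterations, and $\tilde\E|\theta_{t+j}|^2\ge2L^2$ for a fixed $j$. By \eqref{eq:cone}, $|\theta_{t+j}|$ is bounded by a constant. Hence the event $|\theta_{t+j}|\ge L$ has probability at least $c$ under the modified law. Under the true law it has probability at least some $p>0$, independent of $t$ and the history.

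{\bf Conclusion.} Step 3 and \eqref{eq:escape} give $\mathbb P(|\theta_n|\to\infty\mid\G_t)\ge p/2$ for every $t$. By L\'evy's zero-one law, $|\theta_n|\to\infty$ almost surely. Apply \eqref{eq:uniform} to $|\nabla J|=\frac1{16}|\sin\omega|$. Bounded convergence gives $\E|\nabla J(w_t)|\to\frac1{8\pi}$, and averaging over $t<T$ completes the proof. \qed

\end{document}
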